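# CONTINUOUS ORTHOGONAL WAVELETS WITH AND WITHOUT GIBBS' PHENOMENON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Shim and Volkmer proved in 1996 that orthogonal wavelet expansions overshoot at a jump if the scaling function satisfies differentiability and decay conditions. We show that whether continuity can replace differentiability depends on the dilation factor. For dilation 2, every real continuous orthogonal scaling function which is $O(|x|^{-1-\kappa})$, $\kappa>0$, exhibits Gibbs' phenomenon at almost every point. For every sufficiently large integer dilation, we construct Hölder continuous, exponentially decaying orthonormal wavelets with no Gibbs' phenomenon at any point. Their scaling functions can have neither compact support nor a square integrable derivative. The associated linear density estimators give every half line a probability between 0 and 1.

*Mathematics Subject Classification.* Primary 42C40; Secondary 62G07.

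*Key words and phrases.* Gibbs' phenomenon, orthogonal wavelet, delta sequence, Laplace transform, probability density.

## 1. Introduction.

Let $X_1,\dots,X_N$ be a sample from a density $f$. Given a kernel $q$ and an integer dilation factor $M\ge2$, one may estimate $f$ by

$$\widehat f_m(x)=\frac1N\sum_{i=1}^N q_m(x,X_i),\qquad q_m(x,y)=M^mq(M^mx,M^my).$$

The mean of this estimator is $P_mf(x)=\int q_m(x,y)f(y)\,dy$. For the histogram, $P_m$ is an orthogonal projection which never overshoots at a jump of $f$. We ask whether a continuous wavelet estimator can have both of these properties.

Throughout, a *continuous scaling function* is a real continuous $\varphi$ with orthonormal integer translates such that

$$|\varphi(x)|\le C(1+|x|)^{-1-\kappa}\ \text{ for some }\kappa>0,\qquad \int\varphi=1,\tag{1}$$

and $V_0\subset V_1$, where $V_m$ is the closed span of $\{\varphi(M^mx-n)\}_n$. With $q(x,y)=\sum_n\varphi(x-n)\varphi(y-n)$, the operator $P_m$ is the projection onto $V_m$. It gives the partial sums, by complete levels, of the wavelet expansion.

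For $M=2$ there are two classical obstacles:

a. $\varphi$ cannot be non-negative (Janssen [J]);

b. if $\kappa>2$ and $\varphi$ has a non-zero derivative at some dyadic rational, then Gibbs' phenomenon occurs at the origin (Shim and Volkmer [S-V]).

These led Walter and Shen [W-S] to replace the projection by a positive summability kernel. The second obstacle, however, assumes more than continuity. So does the later theorem of Han [H], which gives Gibbs' phenomenon at all points for compactly supported wavelets and framelets with at least two vanishing moments. We show that in the dyadic case continuity is enough.

**Theorem 1.1.** *Let $M=2$ and let $\varphi$ be a continuous scaling function. Then there is a $\gamma^*>0$ such that, for almost every $x_0$, the expansion of every bounded function with a jump at $x_0$ overshoots there by the fraction $\gamma^*$ of the jump.*

One might expect this to follow from orthogonality and continuity alone. It does not.

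**Theorem 1.2.** *Let $0<\alpha<1$. For every sufficiently large integer $M$ there is a continuous scaling function with dilation $M$ such that*

$$0<\int_s^\infty q(x,y)\,dy<1\qquad\text{for all }x,s\in\mathbb R .$$

*Its expansions have no Gibbs' phenomenon at any point. The scaling function and its $M-1$ wavelets are Hölder continuous of order $\alpha$ and decay exponentially.*

Little more can be asked of these wavelets.

**Proposition 1.3.** *For any $M\ge2$, a continuous scaling function with no Gibbs' phenomenon at any point does not belong to the Sobolev space $H^1$, and does not decay faster than every exponential. In particular it does not have compact support.*

The first assertion is a variant of the theorem of [S-V]. Theorem 1.1, unlike that theorem, makes no claim about the particular point $x_0=0$.

In Section 2 we show that, in the absence of overshoot, the tails of the kernel have a Laplace transform with a finite positive abscissa of convergence. In Section 3 we show that for $M=2$ the transform would then converge beyond its abscissa. Section 4 contains the construction, and Section 5 returns to estimation.

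## 2. Wavelet expansions at a jump.

We write $\widehat\varphi(\xi)=\int\varphi(y)e^{-i\xi y}dy$. The following standard facts follow from our definition (see [D]):

$$\sum_n\varphi(x-n)=1,\qquad \int q(x,y)\,dy=1,\qquad |q(x,y)|\le C(1+|x-y|)^{-1-\kappa}.$$

Also $\widehat\varphi(M\xi)=m_0(\xi)\widehat\varphi(\xi)$ with $m_0$ continuous and $2\pi$-periodic.

2.1. **A criterion.** Let $f$ be bounded and measurable, with distinct one-sided limits at $x_0$. Let $I$ be the closed interval between these limits. The *overshoot* at $x_0$ is

$$\limsup_{m\to\infty,\ x\to x_0}\ \operatorname{dist}(P_mf(x),I)/|I| ,$$

and Gibbs' phenomenon occurs at $x_0$ if it is positive. Put

$$R(x,s)=\int_s^\infty q(x,y)\,dy,\qquad \gamma(s)=\sup_x\operatorname{dist}\big(R(x,s),[0,1]\big).$$

The function $\gamma$ is continuous and 1-periodic. The next lemma is a form of the criteria in [K] and [H].

**Lemma 2.1.** *The overshoot at $x_0$ equals $\limsup_m\gamma(M^mx_0)$. For almost every $x_0$ it equals $\gamma^*=\max\gamma$.*

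*Proof.* Write $f$ as the sum of a constant, a multiple of $\chi_{[x_0,\infty)}$, and a bounded function $f_0$ tending to 0 at $x_0$. The bound on $q$ gives $P_mf_0(x)\to0$ as $m\to\infty$, $x\to x_0$. Moreover $P_m\chi_{[x_0,\infty)}(x)=R(M^mx,M^mx_0)$. The distance from $R(x,s)$ to $[0,1]$ tends to 0 uniformly as $|x-s|\to\infty$, so the first assertion follows. The second holds because $\{M^mx_0\}$ is dense modulo 1 for almost every $x_0$. ∎

Thus Gibbs' phenomenon occurs either almost everywhere or nowhere, and the latter case is equivalent to

$$0\le R(x,s)\le1\qquad\text{for all }x,s.\tag{N}$$

2.2. **The tails of the kernel.** We denote by $\langle\cdot\rangle$ the integral over $0\le x\le1$. Define the following functions, all 1-periodic in $x$:

$$k_x(t)=q(x,x+t),\quad U_x^+(t)=\int_t^\infty k_x,\quad U_x^-(t)=\int_{-\infty}^{-t}k_x,\quad e_x=U_x^+-\chi_{(-\infty,0)}.$$

For $t>0$ we have $e_x(\pm t)=\pm U_x^\pm(t)$. Condition (N) says that $0\le U_x^\pm\le1$.

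For real $\xi$ let $K(x,i\xi)=\int k_x(t)e^{i\xi t}dt$. Then $K(x,i\xi)=\overline{\widehat\varphi(\xi)}Z(x,\xi)$, where

$$Z(x,\xi)=\sum_n\varphi(x-n)e^{-i\xi(x-n)}.$$

The Fourier coefficients of $Z(\cdot,\xi)$ are $\widehat\varphi(\xi+2\pi l)$, and orthonormality gives $\langle|Z|^2\rangle=1$. Hence

$$\langle K(x,i\xi)K(x,-i\xi)\rangle=\langle K(x,i\xi)\rangle=|\widehat\varphi(\xi)|^2.\tag{2}$$

In particular $\langle k_x\rangle$ is even, and we may put $w=\langle U_x^+\rangle=\langle U_x^-\rangle$.

**Lemma 2.2.** *If (N) holds, then $\sup_x\int e^{a|t|}|e_x(t)|\,dt<\infty$ for some $a>0$.*

*Proof.* We may suppose that $\kappa$ is irrational and less than 1. We have

$$|e_x(t)|\le\min\{1,C(1+|t|)^{-\kappa}\},\qquad \langle|e_x(t)|\rangle=w(|t|).$$

Since $e_x'=\delta-k_x$, and $\langle|1-K|^2\rangle=1-|\widehat\varphi|^2$ by (2), Plancherel's theorem gives, for $d>0$,

$$\Big\langle\int\big(e_x(t+d)-e_x(t)\big)^2dt\Big\rangle=d-\int(d-|t|)_+\langle k_x(t)\rangle dt=2\int_0^dw.\tag{3}$$

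We first show that $w$ is integrable on $(0,\infty)$. Let $d\ge1$. For $|t|\le2d$, bound the square in (3) by $2e_x(t+d)^2+2e_x(t)^2$. For $|t|>2d$, bound it by $Cd|t|^{-1-\kappa}(|e_x(t+d)|+|e_x(t)|)$. This yields

$$\int_0^dw\le C\int_0^\infty(1+t)^{-\kappa}\min(1,d/t)\,w(t)\,dt.$$

Suppose that $\int_0^dw=O(d^\beta)$ with $0<\beta\le1$, $\beta\ne\kappa$. Summing the right side over dyadic intervals improves this to $O(1+d^{\beta-\kappa})$. Starting from $\beta=1$, finitely many steps give $\int_0^\infty w<\infty$.

Put $W(d)=\int_d^\infty w$. Now $\langle\int e_x^2\rangle<\infty$, so $\langle\int e_x(t)e_x(t+d)dt\rangle\to0$ as $d\to\infty$. Expanding the square in (3), we find

$$W(d)=\Big\langle\int e_x(t)e_x(t+d)\,dt\Big\rangle .$$

The integrand is non-positive for $-d<t<0$. Choose $t_0$ so that $|e_x(t)|\le1/4$ for $|t|\ge t_0$. Then

$$W(d)\le2\big(W(d)-W(d+t_0)\big)+\tfrac12W(d+t_0).$$

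Hence $W(d+t_0)\le\frac23W(d)$, and $W(d)\le Ce^{-cd}$ for some $c>0$.

It remains to make the decay uniform in $x$. The function $R(\cdot,s)$ is a series of translates of $\varphi$ with bounded coefficients. It is therefore reproduced by $P_j$ for each $j\ge0$, and so

$$R(x,s)\le CM^j\int_{|y-x|\le1}R(y,s)\,dy+CM^{-j\kappa}.$$

Integration in $s$ gives $\int_n^{n+1}U_x^+\le CM^jW(n-1)+CM^{-j\kappa}$ for $n\ge1$. With $M^j$ of order $e^{cn/2}$, both terms are exponentially small. The same argument applied to $1-R$ handles $U_x^-$. ∎

2.3. **Laplace transforms.** Assume (N). By the lemma,

$$K(x,z)=1+z\int e^{zt}e_x(t)\,dt\tag{4}$$

continues $K$ analytically to a strip about the imaginary axis. For all $a>0$ define, with values in $(0,\infty]$,

$$L_\pm(x,a)=\int_{\mathbb R} e^{at}U_x^\pm(t)\,dt,\qquad L(a)=\langle L_\pm(x,a)\rangle=\int_{\mathbb R} e^{at}w(t)\,dt .$$

Whenever (4) converges absolutely at $\pm a$, we have $K(x,\pm a)=aL_\pm(x,a)$. Since $w(t)+w(-t)=1$,

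$$aL(a)=1+2a\int_0^\infty\sinh(at)\,w(t)\,dt.\tag{5}$$

Let $a_0=\sup\{a:L(a)<\infty\}$.

**Lemma 2.3.** *If (N) holds, then $0<a_0<\infty$, $w$ does not vanish identically on $(0,\infty)$, and*

$$\langle L_+(x,a)L_-(x,a)\rangle=L(a)/a\qquad\text{for all }a>0.\tag{6}$$

*Proof.* Lemma 2.2 gives $a_0>0$. For small $a$, (6) is the analytic continuation of (2). By Tonelli's theorem, each side of (6) is the Laplace transform of a non-negative function; note that $1/a$ is the transform of $\chi_{(-\infty,0)}$. By uniqueness these two functions agree almost everywhere, so (6) holds for all $a>0$.

The derivative of $U_x^-$ at 0 is $-q(x,x)\ne0$. Hence $\int_0^1U_x^->0$ for every $x$, and by continuity this integral has a minimum $c>0$. It follows that $\int_0^1w\ge c$ and $L_-(x,a)\ge c$. Then (6) gives $cL(a)\le L(a)/a$, so $a_0\le1/c$. ∎

*Proof of Proposition 1.3.* If $\varphi$ decayed faster than every exponential, so would $w(t)$ as $t\to\infty$. This contradicts $a_0<\infty$.

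Next put $\mu=|\widehat\varphi|^2$. By (2) and (4),

$$1-\mu(\xi)=2\xi\int_0^\infty\sin(\xi t)w(t)\,dt=c\xi^2+O(\xi^4),\qquad c>0.$$

For small $\xi$, the dilation equation and orthonormality give $\sum_l\mu(\xi+2\pi M^jl)=\mu(\xi)/\mu(\xi/M^j)$. Subtract the same identity for $j+1$. The sum of $\mu(\xi+2\pi k)$, over those $k$ divisible by $M^j$ but not by $M^{j+1}$, is then at least $c'\xi^2M^{-2j}$. For these $k$ we have $|\xi+2\pi k|\ge M^j$. Each $j\ge0$ thus contributes at least a fixed positive amount to $\int\xi^2\mu(\xi)d\xi$, which is therefore infinite. ∎

## 3. Dyadic wavelets.

3.1. **A general lemma.** The Pringsheim–Landau theorem says that the Laplace transform of a non-negative function is singular at its abscissa of convergence. We need a version saying that several such singularities cannot cancel. Its proof uses Cauchy's method of majorants.

**Lemma 3.1.** *Let $G_i(a)=\int e^{at}g_i(t)dt$, $1\le i\le n$, where the $g_i$ are bounded and non-negative, and suppose that all $G_i$ are finite at some $a_0>0$. Let $\Psi(a,y)$ be analytic near $(a_0,G(a_0))$, with $\partial\Psi/\partial y_i>0$ there for every $i$. If $\Psi(a,G(a))=0$ in a left neighborhood of $a_0$, then all $G_i$ are finite at some $a>a_0$.*

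*Proof.* The integrals over $t<0$ are analytic near $a_0$ and may be absorbed into $\Psi$. We may thus assume that $g_i=0$ for $t<0$. After rescaling, we may also assume that each $\partial\Psi/\partial y_i$ equals 1 at the given point.

For $a_1<a_0$ close to $a_0$, put $h_i(z)=G_i(a_1+z)-G_i(a_1)$. These power series have non-negative coefficients and no constant term. They satisfy

$$\sum_ih_i(z)=\Lambda(z,h(z)),\qquad \Lambda(z,y)=\sum_iy_i-\Psi(a_1+z,G(a_1)+y).$$

Let $\Lambda^*$ be the Taylor series of $\Lambda$ with its coefficients replaced by their absolute values. It has no constant term. Its coefficients of $y_1,\dots,y_n$ tend to 0 as $a_1\uparrow a_0$, since $G(a_1)\to G(a_0)$. By Cauchy's estimates there are $r,C>0$, independent of $a_1$ sufficiently close to $a_0$, such that

$$\Lambda^*(z,y)\le Cz+\tfrac12\sum y_i\qquad\text{if }0\le z\le r,\ \ y_i\ge0,\ \ \sum y_i\le r.$$

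Let $h_i^J$ be the Taylor polynomial of $h_i$ of degree $J$, and let $S_J=\sum_ih_i^J$. Comparison of coefficients gives $S_J(z)\le\Lambda^*(z,h^J(z))$. Hence $S_J(z)\le2Cz$ whenever $0\le z\le r$ and $S_J(z)\le r$. Since $S_J$ is continuous and $S_J(0)=0$, this bound holds for all $0\le z\le r_1=\min(r,r/(4C))$.

Letting $J\to\infty$ and using Tonelli's theorem, we obtain $G_i(a_1+r_1)<\infty$. It suffices to take $a_1>a_0-r_1$. ∎

3.2. **The dilation equation.** For the rest of this section we suppose that $M=2$ and that (N) holds. Separating the even and odd Fourier coefficients of $Z$ gives

$$Z(x,2\xi)=m_0(\xi)Z(2x,\xi)+m_0(\xi+\pi)e^{2\pi ix}Z(2x,\xi+\pi).\tag{7}$$

Under $x\mapsto x+\frac12$ the first term is unchanged and the second changes sign. We use the two terms in turn.

**Lemma 3.2.** *For all $x$ and all $a>0$,*

$$L(a/2)\big[L_\pm(x,a)+L_\pm(x+\tfrac12,a)\big]=2L(a)L_\pm(2x,a/2).\tag{8}$$

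*If $L(a)<\infty$, then $L_\pm(\cdot,a)$ is bounded. The map $z\mapsto K(\cdot,z)$ is analytic for $|\operatorname{Re}z|<a_0$, with values in the space of continuous periodic functions.*

*Proof.* By (2) and (7), for imaginary $z$,

$$\langle K(\cdot,z/2)\rangle\big[K(x,z)+K(x+\tfrac12,z)\big]=2\langle K(\cdot,z)\rangle K(2x,z/2).$$

Continuation to $z=\pm a$ gives (8) for small $a$. It extends to all $a>0$ by the argument used for (6).

If $L(a)<\infty$, then (8) bounds $\sup_xL_\pm(x,a)$ by a constant multiple of $\sup_xL_\pm(x,a/2)$. After finitely many halvings, Lemma 2.2 applies. Consequently (4) converges uniformly in $x$, and locally uniformly in $z$, for $|\operatorname{Re}z|<a_0$. ∎

For $0<a<a_0$ put

$$p(a)=\frac{2L(a)}{L(a/2)},\qquad B_\pm(x,a)=L_\pm(2x,a/2).$$

By (5), $aL(a)$ is strictly increasing, so $p>1$. The functions $B_\pm$ have period $\frac12$ in $x$. Both they and $L(a/2)$ are analytic in $a$ near $a_0$, and positive for real $a$. By (8) we may write

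$$L_\pm(x,a)=\tfrac12\,p(a)B_\pm(x,a)\big(1+\tau_\pm(x,a)\big),\tag{9}$$

where $\tau_\pm(x+\frac12,a)=-\tau_\pm(x,a)$. Positivity of $L_\pm$ gives $|\tau_\pm|<1$.

**Lemma 3.3.** *There are points $x_\pm$ and continuous periodic functions $Q_\pm(\cdot,a)$, depending analytically on $a$ near $a_0$, such that*

(i) *$Q_\pm(x+\frac12,a)=-Q_\pm(x,a)$ and $|Q_\pm(x,a_0)|\le1$;*

(ii) *$\tau_\pm(x,a)=\sigma_\pm(a)Q_\pm(x,a)$ for $a<a_0$ close to $a_0$, where $\sigma_\pm(a)=\tau_\pm(x_\pm,a)$.*

*Proof.* Let $Y(x,z)=e^{2\pi ix}K(2x,z/2+i\pi)$. This is analytic for $|\operatorname{Re}z|<2a_0$. It is not identically zero, since $Y(x,-2\pi i)=e^{2\pi ix}$.

By (7), the functions $K(\cdot,z)-K(\cdot+\frac12,z)$ and $Y(\cdot,z)$ are linearly dependent for imaginary $z$. Dependence is expressed by the vanishing of $2\times2$ determinants, so it persists for $|\operatorname{Re}z|<a_0$.

For each sign, write $Y(\cdot,\pm a)/B_\pm(\cdot,a)=(a-a_0)^{\nu_\pm}Y_\pm(\cdot,a)$, with $Y_\pm$ analytic near $a_0$ and $Y_\pm(\cdot,a_0)\ne0$. For $a<a_0$ close to $a_0$, the function $\tau_\pm(\cdot,a)$ is then a scalar multiple of $Y_\pm(\cdot,a)$. Let $x_\pm$ maximize $|Y_\pm(\cdot,a_0)|$, and put $Q_\pm(x,a)=Y_\pm(x,a)/Y_\pm(x_\pm,a)$. ∎

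3.3. **Proof of Theorem 1.1.** By Lemma 2.1 it is enough to derive a contradiction from (N). The function

$$b(a)=-\frac{\langle B_+B_-Q_+Q_-\rangle}{\langle B_+B_-\rangle}$$

is analytic near $a_0$. Substitute (9) into (6). The terms linear in $\tau_\pm$ integrate to zero, and $\langle B_+B_-\rangle=2L(a/2)/a$ by (6) at $a/2$. We obtain, for $a<a_0$ close to $a_0$,

$$p\,(1-b\,\sigma_+\sigma_-)=1.\tag{10}$$

*The transform converges at $a_0$.* Since $p>1$, (10) shows that $\sigma_\pm\neq0$. Hence $Q_\pm=\tau_\pm/\sigma_\pm$ is real, and so is its limit at $a_0$. By (i) and the intermediate value theorem, $Q_+(\cdot,a_0)$ has a zero. As it is continuous and $|Q_\pm(\cdot,a_0)|\le1$, we get

$$|b(a_0)|<1.$$

By (10), $p$ stays bounded as $a\uparrow a_0$. Thus $L(a_0)<\infty$, and by Lemma 3.2 each $L_\pm(x,a_0)$ is finite. By monotone and dominated convergence, (9) and (10) hold at $a_0$, and (5) gives $p(a_0)>1$.

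It follows that $b\sigma_+\sigma_->0$ at $a_0$. Replacing $x_\pm$ by $x_\pm+\frac12$ changes the signs of both $\sigma_\pm$ and $Q_\pm$. We may therefore assume that, at $a_0$,

$$0<\sigma_\pm\le1,\qquad 0<b<1.$$

*The transform converges beyond $a_0$.* Consider

$$p=\frac{2L(a)}{L(a/2)},\qquad y_\pm=p(1-\sigma_\pm)=\frac{2L_\pm(x_\pm+\frac12,a)}{B_\pm(x_\pm,a)}.$$

Each numerator is the Laplace transform of a bounded non-negative function. Each denominator is analytic and positive at $a_0$. Equation (10) becomes

$$\Psi:=p^2-p-b(a)(p-y_+)(p-y_-)=0.$$

At $a_0$, using $p-1=pb\sigma_+\sigma_-$, we have

$$\frac{\partial\Psi}{\partial y_\pm}=bp\,\sigma_\mp>0,$$

$$\frac{\partial\Psi}{\partial p}=2p-1-bp(\sigma_++\sigma_-)=p\big[1-b+b(1-\sigma_+)(1-\sigma_-)\big]>0.$$

Apply Lemma 3.1 to $\Psi$, regarded as a function of $a$ and the three numerators. It gives $L(a)<\infty$ for some $a>a_0$, contrary to the definition of $a_0$. ∎

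## 4. Wavelets without overshoot.

We begin with the indicator of a set which tiles the line but is not an interval. (For tiles as scaling functions, see [G-M].) We perturb it so that (N) holds with a margin, and then use the margin to obtain continuity and a dilation equation.

4.1. **Kernels with a margin.** Let

$$\omega(t)=8^{-|t|}(1+|t|)^{-2},\qquad\omega_+(t)=\omega(\max(t,0)).$$

For a function or a sequence $g$, put $\|g\|=\sup|g|/\omega$. Since

$$\sum_n\omega(x-n)\omega(n-y)\le C\omega(x-y),$$

the sequences of finite norm form a Banach algebra under convolution, up to an equivalent norm. We denote its unit by $\delta$.

Suppose that $\|g\|<\infty$, that $\sum_ng(x-n)=1$, and that the Gram sequence $A_n=\int g(y)g(y-n)dy$ is close to $\delta$ in this algebra. The projection onto the closed span of the translates of $g$ has kernel $\sum_{n,k}g(x-n)(A^{-1})_{n-k}\,g(y-k)$. This has integral 1 in $y$, because $\int g=\sum A_n=1$. Its tail is

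$$R_g(x,s)=\sum_{n,k}g(x-n)(A^{-1})_{n-k}\,\Gamma_g(s-k),\qquad\Gamma_g(s)=\int_s^\infty g.\tag{11}$$

We call $g$ *admissible* if, for some $c>0$ and all $x,s$,

$$R_g(x,s)\ge c\,\omega_+(s-x),\qquad1-R_g(x,s)\ge c\,\omega_+(x-s).\tag{12}$$

Since $\omega_+(t)$ is comparable to $\int_t^\infty\omega$, we have

$$\sum_{n,k}\omega(x-n)\omega(n-k)\omega_+(s-k)\le C\omega_+(s-x).\tag{13}$$

This controls the effect of changing any of the three factors in (11). The reflected estimate does the same for $1-R_g$.

Let $I_0=[-\frac16,\frac16)$, $I_\pm=I_0\pm\frac43$, and $\Omega=I_-\cup I_0\cup I_+$. The integer translates of $\Omega$ partition $\mathbb R$, and $\sup\Omega=\frac32$. Put

$$h=\sum_{n\ge1}\omega(n)\big(\chi_{I_++n}-\chi_{I_+}+\chi_{I_--n}-\chi_{I_-}\big).$$

**Lemma 4.1.** *For all small $\epsilon>0$, the step function $g=\chi_\Omega+\epsilon h$ is non-negative and admissible.*

*Proof.* The translates of $h$ sum to zero, and $h\ge0$ outside $\Omega$. So for small $\epsilon$, $g$ is non-negative and generates a partition of unity. In the algebra we have $A=\delta+\epsilon A'+O(\epsilon^2)$, where

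$$A_n'=\int_{\Omega+n}h+\int_{\Omega-n}h=\tfrac23\,\omega(n)\qquad(n\ne0).$$

By periodicity we may take $x\in\Omega$. Write $\Gamma_E$ for $\Gamma_{\chi_E}$. Then (11) and (13) give

$$R_g(x,s)=\Gamma_\Omega(s)+\epsilon R_1(x,s)+O(\epsilon^2\omega_+(s)),$$

$$R_1(x,s)=\Gamma_h(s)+\sum_n\big(h(x-n)-A_n'\big)\Gamma_\Omega(s-n).$$

Let $s\ge\frac32$. Only the terms with $n\ge1$ contribute to the sum, and for these $h(x-n)\ge0$. Moreover $\Gamma_h(s)$ equals

$$S(s)=\sum_{n\ge1}\omega(n)\Gamma_{I_+}(s-n).$$

The function $S$ is non-increasing, and the term $n=\lceil s\rceil$ shows that $S(s)\ge c\,\omega(s)$. Since $\Gamma_{I_+}(s)=0$ and $\omega(n+1)\le\omega(n)/8$, we also have $S(s+1)\le S(s)/8$. Therefore

$$R_1(x,s)\ge S(s)-\tfrac23\big[S(s)+S(s+\tfrac43)+S(s+\tfrac83)\big]\ge\Big(\frac13-\frac3{32}\Big)S(s).$$

The function $R_1$ is bounded and Lipschitz in $s$, uniformly in $x$. Hence there are $\eta,c'>0$, independent of $\epsilon$, such that $R_1(x,s)\ge c'\omega_+(s)$ for $s\ge\frac32-\eta$. For $s<\frac32-\eta$ we have $\Gamma_\Omega(s)\ge\min(\eta,\frac13)$. These bounds give the first inequality in (12) when $\epsilon$ is small.

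The second follows by reflection, because $g$ is even almost everywhere and $R_g(\cdot,s)$ is constant on each interval $I_0+k/3$. ∎

**Lemma 4.2.** *There is a non-negative admissible $g\in C^\infty$ with $\|g'\|<\infty$. Its Gram sequence may be taken arbitrarily close to $\delta$.*

*Proof.* Fix a step function $g_0$ from Lemma 4.1, with $\epsilon$ small. Put $g=g_0*\theta$, where $\theta$ is a smooth density supported in $[-\eta,\eta]$. Then $g$ generates a partition of unity, $\|g'\|<\infty$, and $\|g\|$ is bounded independently of $\eta\le1$.

In each unit interval, $g=g_0$ outside a set of measure at most $6\eta$. So the two Gram sequences, and hence their inverses, differ by $O(\eta)$ in norm. Also $\|\Gamma_g-\Gamma_{g_0}\|=O(\eta)$.

The first factor in (11) need not be close to its former value, but it is an average of former values. Thus

$$R_g(x,s)=\int\theta(t)R_{g_0}(x-t,s)\,dt+O\big(\eta\,\omega_+(s-x)\big).$$

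The analogous formula holds for $1-R_g$. Hence (12) persists for small $\eta$. ∎

4.2. **Proof of Theorem 1.2.** Fix $g$ as in Lemma 4.2. We use its samples as the coefficients of a dilation equation, and solve that equation by the usual cascade iteration with

$$Tu(x)=\sum_ng(n/M)\,u(Mx-n).$$

Let $u$ be continuous, with $\|u\|<\infty$ and $\sum_nu(x-n)$ equal to a constant $\lambda$. Since $\sum_kg(l/M-k)=1$ for each $l$, the translates of $Tu$ also sum to $\lambda$.

The function $\log\omega$ has Lipschitz constant $2+\log8<\log64$. Therefore

$$|g(y)-g(x)|\le C|y-x|\,64^{|y-x|}\omega(x).$$

Inserting this in $Tu(x)-\lambda g(x)=\sum_n(g(n/M)-g(x))u(Mx-n)$ gives

$$\|Tu-\lambda g\|\le\frac{C_0}M\|u\|\qquad(M\ge4),\tag{14}$$

with $C_0\ge2$ independent of $M$.

Let $M\ge2C_0$. By (14) with $\lambda=0$, $T$ is a contraction on the complete set of those $u$ for which $\lambda=1$. Its fixed point $\rho=\lim_jT^jg$ is continuous and non-negative. By (14) with $\lambda=1$,

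$$\|\rho-g\|\le2C_0\|g\|/M.$$

It follows from (11) and (13) that $\rho$ is admissible for all large $M$.

For the regularity, note that $(Tu)'=MT(u')$ for each iterate $u=T^jg$, and that the translates of $u'$ sum to zero. Thus $\|(T^jg)'\|\le C_0^j\|g'\|$. The difference $T^{j+1}g-T^jg$ is uniformly $O((C_0/M)^j)$, and its derivative is $O(C_0^j)$. Its Hölder seminorm of order $\alpha$ is therefore $O((C_0M^{\alpha-1})^j)$. This is summable when $M^{1-\alpha}>C_0$, and then $\rho\in C^\alpha$.

Let $A$ be the Gram sequence of $\rho$, define $A^{-1/2}$ by the binomial series, and put

$$\varphi(x)=\sum_n(A^{-1/2})_n\,\rho(x-n).$$

Then $\varphi\in C^\alpha$, $\|\varphi\|<\infty$, and $\int\varphi=1$. Its translates are an orthonormal basis of the closed span $V_0$ of the translates of $\rho$. Since $\rho=T\rho$, we have $V_0\subset V_1$. Finally $R=R_\rho$, so (12) gives $0<R<1$. By Lemma 2.1 there is no Gibbs' phenomenon.

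The wavelets come from a standard matrix completion. Write $\varphi(x)=\sum c_n\varphi(Mx-n)$. The coefficients $c_n=M\int\varphi(x)\varphi(Mx-n)dx$ decay exponentially, so

$$v(\xi)=M^{-1/2}\Big(\sum_kc_{j+Mk}e^{-ik\xi}\Big)_{0\le j<M}$$

is an analytic curve of unit vectors. As $M\ge3$, it misses $-v_0$ for some real unit vector $v_0$. The matrix

$$I-\frac{(v+v_0)(v+v_0)^*}{1+v^*v_0}$$

is unitary, is real analytic and periodic in $\xi$, and takes $v_0$ to $-v$. The images of a real orthonormal basis of $v_0^\perp$ give the coefficient sequences of $M-1$ orthonormal wavelets. These sequences decay exponentially, so the wavelets belong to $C^\alpha$ and decay exponentially. ∎

## 5. Density estimation.

By the symmetry of $q$, the distribution function of the linear estimator is

$$\widehat F_m(s)=\int_{-\infty}^s\widehat f_m=\frac1N\sum_{i=1}^N\big(1-R(M^mX_i,M^ms)\big).\tag{15}$$

Condition (N) therefore says exactly that no sample can give a half line negative probability. This is weaker than non-negativity of $\widehat f_m$, which we do not claim.

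**Corollary 5.1.** *Let $f$ be a bounded density.*

(i) *For the scaling functions of Theorem 1.2, $0<\widehat F_m<1$ for every sample and every $m$. The mean $E\widehat f_m$ has no overshoot at any jump of $f$. If $f$ is unimodal, then $E\widehat f_m\le\sup f$.*

(ii) *For every continuous scaling function with $M=2$, if $f>0$ almost everywhere, then for every $m$ and $N$ the function $\widehat F_m$ leaves $[0,1]$ with positive probability.*

*Proof.* The first two assertions of (i) follow from (15) and Lemma 2.1. For an interval $I$, $P_m\chi_I$ is a difference of two values of $R$, so it is at most 1. For unimodal $f$, apply this to $f=\int_0^{\sup f}\chi_{\{f>\lambda\}}d\lambda$.

For (ii), Section 3 provides an $s$ such that $R(\cdot,s)\notin[0,1]$ on a non-empty open set. With positive probability all the $M^mX_i$ lie in one interval of that set. Then (15), evaluated at $M^{-m}s$, lies outside $[0,1]$. ∎

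The statements on overshoot also apply to the estimator itself. By the Cauchy–Schwarz inequality in $V_m$,

$$E\sup_x|\widehat f_m(x)-P_mf(x)|^2\le CM^m\,E\int(\widehat f_m-P_mf)^2\le CM^{2m}/N,$$

so the random error vanishes uniformly in probability when $M^{2m}/N\to0$.

The least dilation factor admitting a continuous scaling function without Gibbs' phenomenon is finite by Theorem 1.2, and at least 3 by Theorem 1.1. We have not determined its value.
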